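# The Waste a Prescriptive Assistant Misses: Sharp Outdating Formulas for Perishable Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

A tool built to reduce food waste must predict how much food its own advice will waste. The prescriptive assistant of Nu, Qi, Girotra and Belavina does so by resampling one shelf life of demand and averaging the shortfall. We ask how much waste this misses, and whether a short resample can get it right. We study base-stock policies with shelf life $m$, i.i.d. demand, first-in-first-out issuing, lost sales and zero lead time. For every demand law with finite mean, we bracket the true waste rate using a level-crossing statistic of $2m$ demands. For finite positive variance, we show that the rescaled waste rate converges to the normal hazard rate as $m\to\infty$, uniformly in the stock level. For bounded demand we obtain an error bound of optimal order. In particular, when stock equals mean shelf-life demand, the assistant asymptotically misses exactly half of the waste. Its recommendation can cost arbitrarily close to $m$ times as much as the best base-stock level. A corrected objective has ratio at most 3 for every $m$. For each demand law with finite positive variance, its ratio tends to 1 uniformly in the cost parameters.

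## 1 Introduction

Commercial kitchens increasingly take stocking advice from software. Nu et al. [1] propose an assistant that estimates a base-stock level from censored sales and reports a confidence interval around it. Its objective treats holding and shortage costs exactly. For waste, it draws one shelf life of demand from the data and charges for the stock that would remain unsold. The estimate converges to the minimizer of this approximate cost, so more data cannot correct an error in the waste term.

The true waste rate is a stationary mean of a Markov chain whose dimension grows with the shelf life. Cohen [2] solved the case of two periods. Chazan and Gal [3] proved convexity and gave general bounds, and the assistant's waste term is their lower bound. Cooper [4] derived sample-path relations and further families of bounds. Other work evaluates waste by simulation [5] or fitted regressions [6], or learns the best level online [7]. Bu, Gong and Chao [8] prove asymptotic optimality of a simple base-stock policy in several regimes.

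Exact formulas exist under continuous review with Poisson demand [9]. In the related Poisson lost-sales model, the normal hazard rate arises as a limit of Erlang's formula [10][11]. These calculations depend on the Poisson assumption. We know of no earlier periodic-review formula for general demand whose relative error vanishes at all stock levels as the shelf life grows. Our contributions are as follows.

**A bracket for every demand law.** We express waste through the downcrossings of a moving sum of demand. Our upper and lower bounds differ by a factor of at most $1/P$, where $P$ is the probability that one shelf life of demand covers the stock. The factor is smaller for log-concave or bounded demand.

**A hazard-rate law.** We identify the limiting waste curve for every demand law with finite positive variance. For bounded demand, we give an explicit error bound at every shelf life and stock level.

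**A corrected assistant.** Replacing the waste term lowers the worst-case cost ratio from $m$ to at most 3. Under finite positive variance, it makes the ratio tend to 1 as $m\to\infty$. As in [1], the benchmark is the best base-stock level. We make no claim against state-dependent policies.

## 2 Waste Formulas for the Prescriptive Assistant

**Model.** Demands $(D_t)_{t\in\mathbb Z}$ are i.i.d. and nonnegative, with finite mean $\mu$, tail $\overline F(x)=\mathbb P(D>x)$ and essential infimum $\underline D$. The system starts empty in period 1. In each period, fresh units raise the stock to $S\ge0$. The oldest units are sold first, unmet demand is lost, and units expire after $m$ periods.

Let $Z_t=D_{t-m+1}+\dots+D_t$, and let $Z$ denote a variable with this law. The $S$ units present in period $t-m+1$ are all sold or discarded by the end of period $t$, ahead of any later unit. The waste in period $t$ is therefore $O_t=0$ for $t<m$, and

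$$O_t=\Big(S-Z_t-\sum_{i=1}^{m-1}O_{t-i}\Big)^+\qquad(t\ge m).\tag{1}$$

Let $O(S)=\lim_n n^{-1}\sum_{t=1}^n\mathbb EO_t$. With holding, penalty and outdating costs $h,p,\theta\ge0$, the long-run average cost is

$$C(S)=G(S)+\theta O(S),\qquad G(S)=h\,\mathbb E(S-D)^++p\,\mathbb E(D-S)^+.$$

The assistant in [1] targets a minimizer $\widetilde S$ of $G+\theta\widetilde O$, where

$$\widetilde O(S)=\tfrac1m\,\mathbb E(S-Z)^+.$$

We take the coefficient $\theta/m$ from Appendix B of [1]; its main text omits it.

### 2.1 Two Shelf Lives: A Level-Crossing Formula

Draw $2m$ demands and form their moving sums $Z_0,\dots,Z_m$. Define $P(S)=\mathbb P(Z\ge S)$ and

$$N(S)=\mathbb E\Big[\min\Big\{Z_0-Z_1,\ S-\min_{1\le t\le m}Z_t\Big\}\,\mathbb I(Z_1<S\le Z_0)\Big].$$

A draw counts only if the moving sum crosses below $S$ at its first step. It then scores the smaller of that step and the deepest subsequent shortfall. We also use the simpler quantity

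$$U(S)=\tfrac1m\,\mathbb E[Z\mid Z\ge S]-\mu .$$

Call a nonincreasing function $k:\mathbb R\to[0,1]$ a *residual bound* if $k(u)=1$ for $u\le0$ and

$$\overline F(x+u)\le k(u)\,\overline F(x)\qquad\text{for all }x\ge\underline D,\ u>0.$$

The constant function $k\equiv1$ always qualifies.

**Theorem 1** (Waste Bracket)**.** *For every demand law with finite mean, every $m\ge1$, every $S$ with $P(S)>0$, and every residual bound $k$,*

$$\frac{N(S)}{\mathbb E\,k(S-Z)}\ \le\ O(S)\ \le\ \frac{N(S)}{P(S)}\ \le\ U(S).\tag{2}$$

*Moreover,*

$$O(S)\ \ge\ \frac{\mathbb E[Z\,k(S-Z)]}{m\,\mathbb E\,k(S-Z)}-\mu.\tag{3}$$

The proof, in Appendix B, compares the inventory system with an independent sample of $m$ demands repeated periodically. Particular choices of $k$ give the following.

**Corollary 1.** *Suppose $P(S)>0$.*

*(i) For every demand law, $N(S)\le O(S)\le N(S)/P(S)$.*

*(ii) Suppose $\overline F(x+u)\le\overline F(x)\overline F(u)$ for $x,u\ge0$, as holds for every log-concave density. Then*

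$$\frac{N(S)}{\mathbb P(D_1+\dots+D_{m+1}\ge S)}\le O(S)\le\frac{N(S)}{\mathbb P(D_1+\dots+D_m\ge S)}.$$

*(iii) If demand lies in an interval of length $L$, then $U(S)-L/m\le O(S)\le U(S)$. If demand takes two values and $S$ is a possible value of $Z$, then $O(S)=U(S)$.*

*(iv) For exponential demand, with $\pi_j=e^{-S/\mu}(S/\mu)^j/j!$,*

$$\frac{\mu\,\pi_{m+1}}{\pi_0+\dots+\pi_m}\le O(S)\le\frac{\mu\,\pi_{m+1}}{\pi_0+\dots+\pi_{m-1}}.$$

Part (iii) shows what the assistant's approximation leaves out. The assistant puts demand plus waste over one shelf life at $\mathbb E\max\{Z,S\}$. Up to the range of a single period's demand, the correct value is $\mathbb E[Z\mid Z\ge S]$.

### 2.2 Long Shelf Lives: A Hazard-Rate Law

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi=\phi/(1-\Phi)$ be the normal hazard rate.

**Theorem 2** (Hazard-Rate Law)**.** *Suppose demand has variance $\sigma^2\in(0,\infty)$, and write $\beta=(S-m\mu)/(\sigma\sqrt m)$.*

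*(a) If demand lies in an interval of length $L$, then for all $m$ and $S$,*

$$\Big|O(S)-\frac{\sigma}{\sqrt m}\,\psi(\beta)\Big|\le\frac{144\,L}{m}.$$

*(b) For any fixed such demand law, bounded or not, $\sup_S|\sqrt m\,O(S)/\sigma-\psi(\beta)|\to0$ as $m\to\infty$.*

See Appendix C for the proof. We have not optimized the constant, but the order $L/m$ is best possible. If demand is equally likely to be 0 or 1 and $S=m$, then $O(S)=1/2$, while the formula gives $1/2+1/(2m)+o(1/m)$.

For fixed $\beta$, the central limit theorem gives $\sqrt m\,\widetilde O(S)/\sigma\to\phi(\beta)+\beta\Phi(\beta)$. Hence

$$\frac{\text{true waste}}{\text{assistant's waste}}\ \longrightarrow\ \frac{\psi(\beta)}{\phi(\beta)+\beta\Phi(\beta)}.$$

This ratio is exactly 2 at $\beta=0$. It is about 3.5 at $\beta=-1$ and 6.5 at $\beta=-2$, and it is unbounded as $\beta\to-\infty$.

### 2.3 Corrected Assistant: Guarantees for All Cost Parameters

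The missing waste can distort the recommendation even when the demand law is known.

**Proposition 1** (Cost of the Original Target)**.**

*(a) We always have $C(\widetilde S)\le m\inf_SC(S)$. For each $m$, the factor $m$ is best possible, even for bounded demand.*

*(b) For exponential demand, $h=0$ and fixed $p,\theta>0$, as $m\to\infty$,*

$$\frac{C(\widetilde S)}{\inf_SC(S)}\sim\frac1e\Big[\Big(1-\frac1e\Big)^2m\Big]^{1-1/e}.$$

Both costs in (b) tend to zero, so this is consistent with the vanishing optimality gaps in [8].

The slope of $O$ is at most $1/m$ (Appendix A). We combine this with the upper bound in (2) and define

$$\widehat O(S)=\inf\Big\{\frac{N(s)}{P(s)}+\frac{S-s}{m}:\ 0\le s\le S,\ P(s)>0\Big\}.$$

**Theorem 3** (Corrected Assistant)**.** *For every demand law with finite mean, there are constants $\kappa_m$ such that*

$$O(S)\le\widehat O(S)\le\kappa_m\,O(S)\qquad\text{for all }S\ge0,$$

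*with the following properties.*

*(a) $\kappa_m\le3$ for every $m$.*

*(b) If $0<\sigma^2<\infty$, then $\kappa_m\to1$ as $m\to\infty$.*

*(c) If $\sigma>0$ and demand lies in an interval of length $L$, then $\kappa_m\le1+40L/(\sigma\sqrt m)$.*

*Consequently, for all $h,p,\theta\ge0$, any $\widehat S$ that minimizes $G+\theta\widehat O$ to within $\eta$ satisfies $C(\widehat S)\le\kappa_m\inf_SC(S)+\eta$.*

Both results are proved in Appendix D.

**Use with data.** The values $N(s)$ and $P(s)$ are unchanged if demands are capped at a level $x\ge s$. Capping changes neither which moving sums lie below $s$ nor the values of those sums. If the departing demand $D_{1-m}$ is capped, then $Z_0-Z_1\ge s-D_1\ge s-\min_{1\le t\le m}Z_t$ both before and after capping. Sales recorded at stock levels of at least $s$ therefore suffice.

Also, by (4) below, replacing the demand law by an estimate at Wasserstein-1 distance $\delta$ changes every $C(S)$ by at most $(h+p+\theta)\delta$. Applying the correction to that estimate adds at most $4(h+p+\theta)\delta$ to the factor-3 guarantee.

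## 3 Numerical Illustration

For $m\le3$, the worst-case factor 3 does not improve on $m$, but the bracket is already informative. Table 1 evaluates Corollary 1(iv). The last column is the smaller of $m\widetilde O(S)$ and the Chazan–Gal upper bound $\mathbb E(S/m-D)^+$. We have not evaluated the bounds of [4].

| $m$ | $S/\mu$ | Assistant's $\widetilde O$ | New lower bound | New upper bound | Classical upper bound |
|---|---|---|---|---|---|
| 3 | 1 | 0.778 | 1.56 | 1.67 | 2.33 |
| 3 | 2 | 7.27 | 10.5 | 13.3 | 18.0 |
| 7 | 3 | 0.246 | 0.820 | 0.838 | 1.72 |
| 7 | 7 | 14.9 | 21.8 | 29.0 | 36.8 |
| 14 | 7 | 0.0688 | 0.333 | 0.335 | 0.964 |

Table 1: Waste per Period as a Percentage of Mean Demand (Exponential Demand)

In the last row, the classical bounds differ by a factor of 14, and the new bounds differ by less than 1%.

## A Preliminaries

The facts in this appendix are standard consequences of (1); compare [3][4][7]. We write $\mathbb E[X;A]=\mathbb E[X\mathbb I(A)]$. We also allow real-valued integrable demand and real $S$, with $O$ defined by (1). The proofs of Theorem 1 and Corollary 1(iii) hold in this generality. Replacing $(D,S)$ by $(aD+b,aS+mb)$, with $a>0$, multiplies $O$ by $a$.

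**Packings.** By (1), cumulative waste satisfies $W_n=\max\{W_{n-1},W_{n-m}+S-Z_n\}$ for $n\ge m$. By induction,

$$W_n=\max_{\mathcal T}\sum_{t\in\mathcal T}(S-Z_t).\tag{4}$$

Here $\mathcal T$ ranges over *packings*: subsets of $\{m,\dots,n\}$ whose elements are at least $m$ apart.

Thus $\mathbb EW_n$ is superadditive and at most $n\mathbb E(S-Z)^+$, so $O(S)$ exists. Since $0\le|\mathcal T|\le n/m$, the function $O$ is convex, nondecreasing and $1/m$-Lipschitz. Using only multiples of $m$ in (4) gives $O\ge\widetilde O$. With Jensen's inequality,

$$(S/m-\mu)^+\le\widetilde O(S)\le O(S)\le m\widetilde O(S).\tag{5}$$

**A stationary version.** The last $m$ pairs $(D_t,O_t)$ form a Markov chain with a continuous update map. Since $0\le O_t\le|S|+|Z_t|$, its laws are tight and uniformly integrable. Any weak limit point of their Cesàro averages is therefore invariant and has mean waste $O(S)$.

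This yields a stationary sequence $(D_t,O_t)_{t\in\mathbb Z}$ that satisfies (1) for all $t$, with each $D_t$ independent of the past. Put $q_t=D_t+O_t$. Then

$$q_t=\max\{D_t,\ S-q_{t-1}-\dots-q_{t-m+1}\},\qquad\mathbb Eq_t=\mu+O(S).\tag{6}$$

In particular, any $m$ consecutive values of $q$ sum to at least $S$.

## B Proof for Theorem 1

*Proof.* Use the stationary version and suppress the argument $S$. Let $Y_1,\dots,Y_m$ be fresh independent demands, extended by $Y_{t+m}=Y_t$. Put $Z=Y_1+\dots+Y_m$ and $u=S-Z$. Define

$$A_{t,j}=\sum_{i=t-j+1}^{t}(Y_i-q_i),\qquad M_t=\max_{0\le j\le m-1}A_{t,j},$$

where $A_{t,0}=0$. Define $A^\circ_{t,j}$ and $M^\circ_t$ in the same way, with $D_i$ in place of $q_i$. Then $0\le M_t\le M_t^\circ$. Finally, let

$$c=Y_1+u=S-\sum_{i=2-m}^{0}Y_i,\qquad H=c+M_0,\qquad H^\circ=c+M_0^\circ,\qquad\Pi(x)=\mathbb E(D-x)^+.$$

We use three properties of this construction.

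- A time shift preserves the joint law of $(D,q,Y)$ and leaves $Z$ unchanged.
- $Y_1$ is independent of $(c,H,H^\circ)$.
- $D_1$ is independent of $(Y,M_0,M_0^\circ)$.

**Step 1: An exact identity.** On $\{u\le0\}$, set

$$V_t=\max\{-u,M_t\}=\max\{-u,A_{t,1},\dots,A_{t,m-1}\}.$$

Then $V_0=\max\{Y_1,H\}-c$. Since $A_{1,j}+q_1-Y_1=A_{0,j-1}$,

$$V_1+q_1-Y_1=\max\{q_1-c,\ A_{0,0},\dots,A_{0,m-2}\}.$$

By (6), $q_1-c=\max\{D_1-c,A_{0,m-1}\}$. The right side above is therefore $\max\{D_1,H\}-c$. Subtracting $V_0$ gives

$$V_1-V_0+q_1-Y_1=(D_1-H)^+-(Y_1-H)^+\qquad\text{on }\{u\le0\}.$$

Take expectations over this event. The term $V_1-V_0$ contributes zero by shift invariance. Since $\mathbb E(\mu-Y_1)=0$, the left side gives $P\cdot O-\mathbb E[\mu-Y_1;u>0]$.

On $\{u>0\}$ we have $Y_1<c\le H$, so $(Y_1-H)^+$ vanishes there. The right side therefore gives

$$\mathbb E[\Pi(H);u\le0]-\mathbb E\,\Pi(H)=-\mathbb E[\Pi(H);u>0].$$

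We conclude that

$$P\cdot O=\mathbb E[\mu-Y_1-\Pi(H);\,u>0].\tag{7}$$

**Step 2: The upper bounds.** We claim that

$$N=\mathbb E[\mu-Y_1-\Pi(H^\circ);\,u>0].\tag{8}$$

Because $\mu-\Pi(x)=\mathbb E\min\{D,x\}$, the right side equals $\mathbb E[\min\{D_1,H^\circ\}-Y_1;\,Y_1<c]$. On $\{Y_1<c,\ D_1<c\}$ the integrand is $D_1-Y_1$, which contributes zero by symmetry. What remains is

$$\mathbb E[\min\{D_1-Y_1,\ u+M_0^\circ\};\ Y_1<c\le D_1].$$

Now list $2m$ i.i.d. demands in the order

$$D_1,\ \ Y_0,Y_{-1},\dots,Y_{2-m},\ \ Y_1,\ \ D_0,D_{-1},\dots,D_{2-m}.$$

Their moving sums are $Z_0'=D_1+S-c$ and $Z'_{j+1}=Z-A^\circ_{0,j}$ for $0\le j\le m-1$. Hence

$$Z_0'-Z_1'=D_1-Y_1,\qquad S-\min_{1\le t\le m}Z_t'=u+M_0^\circ,$$

and $\{Z_1'<S\le Z_0'\}=\{Y_1<c\le D_1\}$. This proves (8).

We have $\Pi(H)\ge\Pi(H^\circ)\ge0$ and $P\cdot U=\mathbb E[\mu-Y_1;u>0]$. Thus (7) and (8) give $P\cdot O\le N\le P\cdot U$.

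**Step 3: Two balance inequalities.** On $\{u>0\}$, (6) gives $A_{1,m}\le Z-S<0$. Including $j=m$ in the definition of $M_1$ therefore changes nothing, and we obtain Lindley's recursion

$$M_1=(M_0+Y_1-q_1)^+=M_0+Y_1-q_1+(q_1-Y_1-M_0)^+.$$

Condition on $Z$. By shift invariance, $\mathbb E[M_1\mid Z]=\mathbb E[M_0\mid Z]$ and $\mathbb E[Y_1\mid Z]=Z/m$. Since $q_1\ge D_1$,

$$\mathbb E[\Pi(Y_1+M_0)\mid Z]\le\mu+O-Z/m\qquad\text{on }\{u>0\}.\tag{9}$$

For $M^\circ$, including $j=m$ can only raise the maximum, so $M_1^\circ\le(M_0^\circ+Y_1-D_1)^+$. The same calculation gives

$$\mathbb E[\Pi(Y_1+M_0^\circ)\mid Z]\ge\mu-Z/m.\tag{10}$$

**Step 4: The lower bounds.** Recall that $\Pi(x)=\int_x^\infty\overline F$, and note that $Y_1+M_0\ge\underline D$. On $\{u>0\}$,

$$\Pi(H)-\Pi(H^\circ)=\int_{Y_1+M_0}^{Y_1+M_0^\circ}\overline F(x+u)\,dx\le k(u)\big[\Pi(Y_1+M_0)-\Pi(Y_1+M_0^\circ)\big].$$

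By (9) and (10), the bracket has conditional mean at most $O$ given $Z$. Subtracting (7) from (8) yields

$$N-P\cdot O\le O\cdot\mathbb E[k(u);u>0].$$

Since $P+\mathbb E[k(u);u>0]=\mathbb Ek(u)$, this completes the proof of (2).

Similarly, $\Pi(H)\le k(u)\Pi(Y_1+M_0)$ on $\{u>0\}$. By (7) and (9),

$$\mathbb E[Z/m-\mu-O;\,u\le0]=\mathbb E[\Pi(H);u>0]\le\mathbb E[k(u)(\mu+O-Z/m);\,u>0].$$

Thus $\mathbb E[k(u)(\mu+O-Z/m)]\ge0$, which is (3). $\square$

*Proof of Corollary 1.* For (i), take $k\equiv1$. For (ii), take $k(u)=\mathbb P(D\ge u)$.

For (iii), use $k(u)=\mathbb I(u\le L)$ at level $S+L$. The final inequality of Step 4 does not require a positive $P(S+L)$, and it gives $O(S+L)\ge U(S)$. The Lipschitz property then gives $O(S)\ge U(S)-L/m$. In the two-valued case, let $L$ be the gap between the values and take $k(u)=\mathbb I(u<L)$. Then $k(S-Z)=\mathbb I(Z\ge S)$, so (3) reads $O\ge U$.

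For (iv), take $k(u)=e^{-u^+/\mu}$ and let $J=\mathbb E[(Z/m-\mu)k(u)]$. Then (3) says $O\ge J/\mathbb Ek(u)$. Here $\Pi(H^\circ)=k(u)\Pi(Y_1+M_0^\circ)$ on $\{u>0\}$, so (8) and (10) give

$$N\le\mathbb E[(\mu-Z/m)(1-k(u))]=J.$$

Hence $O\le J/P$. Let $\Gamma_j$ be a sum of $j$ demands, so that $\mathbb P(\Gamma_j\ge S)=\pi_0+\dots+\pi_{j-1}$. We have $P=\mathbb P(\Gamma_m\ge S)$ and $\mathbb Ek(u)=\mathbb P(\Gamma_{m+1}\ge S)$. Size-biasing an exponential variable adds an independent copy, so $\mathbb E[Y_1k(u)]=\mu\,\mathbb P(\Gamma_{m+2}\ge S)$. Therefore $J=\mu\pi_{m+1}$. $\square$

## C Proof for Theorem 2

*Proof.* Center and rescale demand so that $\mathbb EZ=0$ and $\mathbb EZ^2=1$. In these units, write $\Theta(s)=mO(s)$ and $T(s)=\mathbb E[Z\mid Z\ge s]$. In part (a), demand has range at most $\ell=L/(\sigma\sqrt m)$, and the claim becomes $|\Theta-\psi|\le144\ell$.

We use the standard bounds $s^+\le\psi(s)\le s^++1$ and, for $s>0$, $\psi(s)-s\le1/s$. We also use two published facts about a standardized sum $Z$ of i.i.d. terms with range at most $\ell$.

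- *Berry–Esseen* [13]: $\sup_t|\mathbb P(Z\le t)-\Phi(t)|\le\ell$.
- *Zero-bias coupling* [12]: there is a variable $Z^*$ with density $g(t)=\mathbb E[Z;Z\ge t]$ such that $|Z^*-Z|\le\ell$ and $\mathbb E[Zf(Z)]=\mathbb Ef'(Z^*)$ for every Lipschitz $f$. It is obtained by replacing one summand with a variable in the convex hull of its support.

**Step 1: Reductions.** Cantelli's inequality gives $P(-1)\ge1/2$, and $\mathbb EZ^+\le1/2$. By Theorem 1, $\Theta(-1)\le T(-1)\le1$. Since $\Theta$ is nondecreasing and 1-Lipschitz, this and (5) give

$$s^+\le\Theta(s)\le s^++2.\tag{11}$$

This bound needs only finite variance. It implies $|\Theta-\psi|\le2$, so we may assume $\ell\le1/72$. Put $s_0=1/(72\ell)\ge1$. We will show that

$$P(s)>0\quad\text{and}\quad|T(s)-\psi(s)|\le45\ell\qquad\text{for }s\le s_0.\tag{12}$$

Corollary 1(iii) then gives $|\Theta-\psi|\le46\ell$ on that range. For $s>s_0$, we have $0\le\Theta(s)-s\le\Theta(s_0)-s_0\le118\ell$ and $0\le\psi(s)-s\le72\ell$. So (12) implies (a).

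**Step 2: Regularity of the tail.** Corollary 1(iii) and (11) give $g(t)\le(t^++3)P(t)$. The first two moments of $Z$ give $g(t)\le\min\{1,1/|t|\}$. For $t\le s_0$, the coupling yields

$$P(t-\ell)-P(t)\le\int_{t-2\ell}^{t+\ell}g\le3\ell(s_0+4)P(t-2\ell)\le\tfrac14P(t-2\ell).$$

Thus $P(t-2\ell)\le2P(t-\ell)$ implies $P(t-\ell)\le2P(t)$. The former holds for all sufficiently negative $t$. By induction,

$$0<P(t-\ell)\le2P(t)\qquad\text{for all }t\le s_0.\tag{13}$$

**Step 3: Stein's equation.** Fix $s\le s_0$ and let $f(z)=(1-\psi(s)/\psi(z))^+$, with right derivative $f'$. Direct differentiation gives

$$zf(z)-f'(z)=(z-\psi(s))\,\mathbb I(z\ge s).$$

Therefore

$$P(s)\,(T(s)-\psi(s))=\mathbb E[f'(Z^*)-f'(Z)].$$

The function $f'$ vanishes below $s$ and jumps by $\psi(s)-s$ at $s$. Since $1/\psi(z)=\int_0^\infty e^{-zt-t^2/2}dt$ is decreasing and convex, we have $f'\ge0\ge f''$ on $(s,\infty)$. On that interval,

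$$f'=\psi(s)-z(1-f),\qquad|f''|=1-f-zf'\le(1+z^-)^2.$$

The jump lies between $Z$ and $Z^*$ only if $|Z^*-s|\le\ell$. Hence

$$P(s)\,|T(s)-\psi(s)|\le(\psi(s)-s)\int_{s-\ell}^{s+\ell}g+\ell\,\mathbb E\sup_{z>s,\ |z-Z|\le\ell}|f''(z)|,$$

where an empty supremum is zero.

If $s\ge0$, the first term is at most $\min\{1,1/s\}\cdot2\ell(s+4)P(s-\ell)\le10\ell P(s-\ell)$. The second is at most $\ell P(s-\ell)$. By (13), their sum is at most $22\ell P(s)$.

If $s<0$, then $(\psi(s)-s)g(t)\le(2+|t|)\min\{1,1/|t|\}\le3$ whenever $|t-s|\le\ell$. So the first term is at most $6\ell$. The second is at most $\ell\,\mathbb E(2+|Z|)^2\le9\ell$. Berry–Esseen gives $P(s)\ge1/3$. This proves (12), and hence (a).

**Step 4: Finite variance.** Now normalize a single demand to have mean 0 and variance 1. Write $D=D'+\varepsilon$, where $D'$ is a centered truncation of $D$ with range $L'$ and standard deviation $\sigma'$. Let $\eta^2=\operatorname{Var}\varepsilon$. As the truncation level grows, $\eta\to0$ and $\sigma'\to1$.

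With superscripts indicating the demand law, (4) and (11) give

$$|O^D(S)-O^{D'}(S)|\le\max\{O^{\varepsilon}(0),O^{-\varepsilon}(0)\}\le2\eta/\sqrt m.$$

Applying (a) to $D'$,

$$|\sqrt m\,O^D(S)-\psi(\beta)|\le2\eta+144L'/\sqrt m+|\sigma'\psi(\beta/\sigma')-\psi(\beta)|.$$

The function $\psi(\beta)-\beta^+$ is continuous and vanishes at $\pm\infty$. So the last term tends to zero uniformly in $\beta$ as $\sigma'\to1$. Let $m\to\infty$, and then remove the truncation. $\square$

## D Proofs for Proposition 1 and Theorem 3

*Proof of Proposition 1.* (a) Write $\widetilde C=G+\theta\widetilde O$. By (5), for every $S$,

$$C(\widetilde S)\le m\widetilde C(\widetilde S)\le m\widetilde C(S)\le mC(S).$$

For sharpness, let $D$ equal 0 with probability $\delta$ and 1 otherwise. Take $h=0$, $\theta=1$ and $p(1-\delta)=(1+\delta)\delta^m/m$. Then $\widetilde C$ strictly decreases on $[0,1]$ and strictly increases afterwards, so $\widetilde S=1$. Corollary 1(iii) gives $C(1)=(1-\delta)\delta^m/(1-\delta^m)$, while $C(0)=(1+\delta)\delta^m/m$. Their ratio tends to $m$ as $\delta\to0$.

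(b) Scale so that $\mu=1$. By Corollary 1(iv), uniformly for $0<S\le m/2$,

$$O(S)\sim e^{-S}S^{m+1}/(m+1)!.$$

Define $S_0$ by $\theta S_0^{m+1}=p\,(m+1)!$. Stirling's formula gives $S_0=m/e+\mathcal O(\log m)$. For $x=\mathcal O(\log m)$ we then have $(1+x/S_0)^{m+1}\sim e^{ex}$, and so

$$C(S_0+x)\sim p\,e^{-S_0}\big(e^{-x}+e^{(e-1)x}\big).\tag{14}$$

Because $C$ is convex and the bracket diverges as $x\to\pm\infty$, the normalized minima converge. Thus

$$\inf C\sim p\,e^{-S_0}\,e\,(e-1)^{1/e-1}.$$

The first-order condition for $\widetilde S$ is $\theta\sum_{j\ge m}S^j/j!=pm$. Its left side is increasing in $S$. At $S=S_0+x$ with $x=\mathcal O(\log m)$, it is asymptotic to $p\,e^{ex}e^2/(e-1)$. Hence $\widetilde S=S_0+x$ with $e^{ex}\sim m(e-1)/e^2$. Substituting into (14) and dividing by $\inf C$ proves the claim. $\square$

*Proof of Theorem 3.* Theorem 1 and the Lipschitz property give $O\le\widehat O$. Let $\kappa_m$ be the least constant in $[1,\infty]$ with $\widehat O\le\kappa_mO$.

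(a) Let $\nu$ be a median of $Z$. For $S\le\nu$, Corollary 1(i) gives $\widehat O(S)\le O(S)/P(S)\le2O(S)$.

For $S>\nu$, put $d=(S-\nu)/m$. Then $\widehat O(S)\le2O(\nu)+d$ and $O(S)\ge\widetilde O(S)\ge d/2$. Among the packings that attain (4) at level $\nu$, choose one with the most elements. Every $t\in\{m,\dots,n\}$ with $Z_t\le\nu$ lies within distance $m-1$ of this packing, since otherwise it could be added. Its expected size is therefore at least $(n-m+1)/(4m)$. Evaluating the same packing at level $S$ gives $O(S)\ge O(\nu)+d/4$. Consequently,

$$\widehat O(S)\le2\big(O(\nu)+d/4\big)+d/2\le3O(S).$$

(b) Fix $B\ge2$ and consider three ranges of $\beta$.

- If $\beta\le-B$, Corollary 1(i) and Chebyshev's inequality give $\widehat O\le O/(1-B^{-2})$.
- If $|\beta|\le B$, the central limit theorem and uniform integrability give $\sqrt m\,U(S)/\sigma\to\psi(\beta)$ uniformly. Since $\widehat O\le U$ and $\psi(\beta)\ge\psi(-B)>0$, Theorem 2(b) gives $\widehat O/O\to1$ uniformly.
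- If $\beta\ge B$, choose $s=m\mu+B\sigma\sqrt m$ in the definition of $\widehat O$. Then $\sqrt m\,\widehat O(S)/\sigma\le\beta+1/B+o(1)$, while $\sqrt m\,O(S)/\sigma\ge\beta$ by (5).

Thus $\limsup_m\kappa_m\le(1-B^{-2})^{-1}$. Let $B\to\infty$.

(c) Let $\ell=L/(\sigma\sqrt m)$. By (a), we may assume $\ell\le1/4$.

For $S\le m\mu$, Berry–Esseen gives $P(S)\ge1/4$ and $\mathbb P(S-L\le Z<S)\le3\ell$. Inequality (2) with $k(u)=\mathbb I(u\le L)$ then gives $\widehat O\le(1+12\ell)O$.

For $S>m\mu$, Berry–Esseen gives

$$\mathbb P(Z\le m\mu-\sigma\sqrt m/2)\ge\Phi(-1/2)-1/4>1/20.$$

Hence $O(S)\ge\widetilde O(S)\ge\sigma/(40\sqrt m)$. If $P(S)>0$, Corollary 1(iii) yields $\widehat O\le O+L/m\le(1+40\ell)O$. If $P(S)=0$, let $s$ increase to the essential supremum of $Z$ in the definition of $\widehat O$. Using $N/P\le U$, this gives $\widehat O(S)\le S/m-\mu\le O(S)$.

Finally, $C\le G+\theta\widehat O\le\kappa_mC$ at every stock level, which gives the cost guarantee. $\square$
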